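\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\Big\langle #1\Big\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof That Labels Help\\ in Data Selection for Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

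\maketitle

\begin{abstract}
A selector picks $n$ rows of a dataset with $d$ features, scalar labels and normalized leverage at most $\kappa$, and unweighted least squares is run on these rows. Borodow showed that the best worst-case excess ratio is $d\kappa/n$ to leading order if the labels are hidden from the selector, and at most $c_*d\kappa/n$ if they are visible, with $c_*=1-10^{-2364}$ in every dimension. We give a short, self-contained proof of the second result, with $c_*=1-10^{-12}$. Our selector keeps part of its budget in reserve, corrects the proportions of the frequent rows one row at a time, and spends what is left on a fresh sample. This reduces the analysis to an inequality for the sum of two independent real random variables. The concentration, effective-rank and decoupling estimates of the original proof are not needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

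Data selection asks how well a fixed learning rule can do on a dataset when it is trained on a few well-chosen examples \citep{hanneke2025erm,hanneke2025open}. For least squares under a leverage bound, \citet{borodow2026} proved that access to scalar labels improves the worst case by a factor that stays away from one as the dimension grows. The proof plays four randomized strategies against each other through a chain of nine lemmas. This paper proves the same theorem with two strategies and elementary second-moment estimates.

\paragraph{Setting.} The selector chooses $n$ rows, possibly with repetitions, and the learner fits them by least squares without weights. Let $A_{d,\kappa}(n)$ be the smallest relative excess loss that the selector can guarantee on all datasets with $d$ features, one label per row and normalized leverage at most $\kappa$; see Section~\ref{sec:setting}. The leading constants are
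\[
 \underline\alpha_{d,\kappa}=\liminf_{n\to\infty}\frac{nA_{d,\kappa}(n)}{d\kappa},\qquad
 \overline\alpha_{d,\kappa}=\limsup_{n\to\infty}\frac{nA_{d,\kappa}(n)}{d\kappa}.
\]
For a selector without access to the labels the corresponding constant is $1$ \citep[Theorem~3]{borodow2026}.

\paragraph{Results.} We prove Theorems~4 and~5 of \citet{borodow2026} in full, with $c_*=1-10^{-12}$ in place of $1-10^{-2364}$.
\begin{itemize}
\item \emph{The reshaping game} (Theorem~\ref{thm:game}). In the game that models selection with a large budget, some play with bounded counts and bounded density costs at most $c_*$ times the energy of the rare rows.
\item \emph{One label} (Theorem~\ref{thm:one}). For all $d$ and $\kappa$ we have $\frac12\le\underline\alpha_{d,\kappa}\le\overline\alpha_{d,\kappa}\le\min\{\Lambda_d,c_*\}$, where $\Lambda_d$ is the constant of integer rounding in $\R^d$. Both leading constants equal $\frac12$ if $d\le4$.
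\end{itemize}
The difficulty lies in the first statement, and Table~\ref{tab:compare} compares its two proofs.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet[Appendix~E]{borodow2026} & Appendix~\ref{app:one} below\\
\midrule
Strategies & four & two\\
Tuned parameters & six & one\\
Concentration and effective rank of the noise & used & not used\\
Decoupling of pairs of types & used & not used\\
Decomposition into large and small jumps & used & not used\\
$1-c_*$ & $10^{-2364}$ & $10^{-12}$\\
\bottomrule
\end{tabular}
\caption{The two proofs of the dimension-free bound.}
\label{tab:compare}
\end{table}

\paragraph{Why the proof is shorter.} Having sampled the rare rows, the selector reduces its error by changing the proportions of the frequent rows. In the original proof these changes must sum to zero. The constraint has a Lagrange multiplier, which depends on the sample and ties all frequent rows together, and much of that proof serves to eliminate it. We let the changes have a nonzero sum and balance the budget with a fresh sample of the whole dataset, rare rows included. We call this a \emph{top-up}. A fresh sample has mean gradient zero, so it contributes only variance, in a known amount. The random multiplier is thereby replaced by the number $\frac12$, and each frequent row can be studied alone.

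\paragraph{Related work.} The closest work is \citet{borodow2026}. From it we take the game, the Poisson counts, the observation that reshaping fails only when the noise lies near the roots of a quadratic, and the decisive idea of then doubling the rare rows and multiplying some densities by five. The easier bounds $\frac12$ and $\Lambda_d$ are included for completeness, with proofs adapted from the same paper, which credits $\Lambda_d=\frac12$ for $d\le4$ to work of Qin and of Mishra. Our contribution is the top-up and the row-by-row analysis that it permits. Lemma~\ref{lem:two} is a variant of the theorem of \citet{fkn2002} on sums that are close to two-valued. Extensions of that theorem to general independent summands are due to \citet{jendrej2015} and \citet{rubinstein2015}. We prove the variant we need directly, and none of the cited results is used in our proofs.

\paragraph{Organization.} Section~\ref{sec:setting} has the definitions, Sections~\ref{sec:game} and~\ref{sec:one} the theorems and an outline, and Section~\ref{sec:disc} an open question. Appendices~\ref{app:round} and~\ref{app:aware} prove the rounding bounds, and Appendix~\ref{app:one} contains the new argument.

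\section{Setting and rounding constants}\label{sec:setting}

Fix an integer $d\ge1$ and a real number $\kappa\ge1$.

\paragraph{Datasets and selections.} A dataset $D$ consists of rows $(x_i,y_i)\in\R^d\times\R$, $1\le i\le N$, such that $\Sigma=N^{-1}\sum_ix_ix_i^\top$ is invertible. Its \emph{normalized leverage} is $\kappa_D=\max_ix_i^\top\Sigma^{-1}x_i/d$. The loss $L(w)=N^{-1}\sum_i(y_i-x_i\cdot w)^2$ has minimizer $w^*$ and minimum $L^*$. A \emph{selection} is a vector $k\in\Z_{\ge0}^N$ with sum $n$. Its \emph{design} is $\sum_ik_ix_ix_i^\top$, its fit $\hat w$ is the shortest minimizer of $\sum_ik_i(y_i-x_i\cdot w)^2$, and its \emph{excess ratio} is $\rho_D(k)=(L(\hat w)-L^*)/L^*$.

\begin{definition}
$A_{d,\kappa}(n)$ is the supremum of $\min_k\rho_D(k)$ over all datasets with $\kappa_D\le\kappa$ and $L^*>0$.
\end{definition}

\paragraph{Rounding constants.} Let $\Lambda_d$ be the least number such that
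\begin{equation}\label{eq:Lambda}
 \inf_{k\in\Z_{\ge0}^q}\Big\|\sum_i(k_i-a_i)g_i\Big\|^2\le\Lambda_d\sum_ia_i\|g_i\|^2
\end{equation}
for all $q$, all $g_1,\dots,g_q\in\R^d$ and all $a_1,\dots,a_q\ge0$. Independent Poisson counts with means $a_i$ show that $\Lambda_d\le1$.

\begin{proposition}\label{prop:Lambda}
If $d\le4$, then $\Lambda_d\le\frac12$.
\end{proposition}

\section{The reshaping game}\label{sec:game}

A \emph{frame} is a finite probability space of \emph{types} $x\in\R^d$ with $\av{xx^\top}=I$, where $\av\cdot$ is the average over the types. Distinct types may carry the same vector. For $v\in\R^d$ we write $v_x=x\cdot v$. For every such $v$ and every real function $u$ on the types,
\begin{equation}\label{eq:iso}
 \av{v_x\,x}=v,\qquad\av{v_x^2}=\|v\|^2,\qquad\|\av{ux}\|^2\le\av{u^2},
\end{equation}
the last being Bessel's inequality.

An \emph{instance} of the game consists of a frame, \emph{rare gradients} $g_1,\dots,g_q\in\R^d$ with \emph{rates} $a_i>0$, and a real function $s$ on the types such that
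\[
 \av{sx}=r:=\sum_ia_ig_i .
\]
The types model the frequent rows, and $-s$ their scaled residuals. Let $A=\sum_ia_i$, and call $C=\sum_ia_i\|g_i\|^2$ the \emph{energy}. A \emph{play} consists of counts $k\in\Z_{\ge0}^q$ and a \emph{density} $f>0$ on the types with $\av f=1$. Its \emph{error} $z$ is defined by
\begin{equation}\label{eq:error}
 G_fz=\sum_ik_ig_i-\av{fsx},\qquad G_f=\av{fxx^\top},
\end{equation}
and its \emph{cost} is $\|z\|^2$. This is the game of \citet[Section~4]{borodow2026}, whose residuals and fit are $\phi_x=r_x-s_x$ and $w=r+z$.

\begin{theorem}\label{thm:game}
Let $J=10^{12}$ and $c_*=1-J^{-1}$. Every instance, in every dimension, has a play with $\sum_ik_i\le JA$ and $\frac12\le f\le5$ whose cost is at most $c_*C$.
\end{theorem}

\section{One label}\label{sec:one}

\begin{theorem}[One label]\label{thm:one}
Let $c_*=1-10^{-12}$. For every $d\ge1$ and $\kappa\ge1$,
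\[
 \tfrac12\ \le\ \underline\alpha_{d,\kappa}\ \le\ \overline\alpha_{d,\kappa}\ \le\ \min\{\Lambda_d,c_*\}.
\]
If $d\le4$, then $nA_{d,\kappa}(n)\to d\kappa/2$.
\end{theorem}

The bounds $\frac12$ and $\Lambda_d$ are proved in Appendix~\ref{app:aware}, and with Proposition~\ref{prop:Lambda} they give the last assertion. Appendix~\ref{app:transfer} derives the bound $c_*$ from Theorem~\ref{thm:game}.

\paragraph{Outline of the proof of Theorem~\ref{thm:game}.} Normalize $C=1$ and suppose that no play costs noticeably less than one.

\emph{Step 1: reshaping (Lemma~\ref{lem:reshape}).} Spend nearly the whole budget on Poisson counts, with noise $Y$. With the top-up, raising the density of the type $x$ by a small amount $h$ saves about $2h\,(Y_x^2+s_xY_x-\frac12)$ per unit of mass. No saving is possible, so $Y_x$ is close to one of the two roots of this quadratic.

\emph{Step 2: two values (Lemmas~\ref{lem:two} and~\ref{lem:cancel}).} A centered sum of two independent identically distributed variables can be nearly two-valued only if it is small in $L^1$. Hence the roots are near $0$ and $-s_x$, and the second is seldom visited. It follows that the noise $X$ of a quarter of the budget satisfies $X_x\approx-s_x$ on a small random set of types and $X_x\approx0$ elsewhere.

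\emph{Step 3: doubling (Lemma~\ref{lem:double}).} Select this quarter twice, and raise the density to about $5$ on the small set. The error $2X$ shrinks to about $\frac65X$. The other half of the budget is a fresh sample, so the mean cost is at most about $\frac{36}{25}\cdot\frac14+\frac12=0.86$, a contradiction.

\section{Discussion}\label{sec:disc}

We chose the constants to keep the argument short. Step~3 needs an accuracy of order $\eta=10^{-6}$ in Step~1. Step~1 changes the densities by at most $2\eta$, and so the gain that it guarantees is only of order $\eta^2$. \citet{borodow2026} shows that $c_*$ cannot be replaced by a number below $e^{-1/2}$, and asks for a proof that $0.99$ is admissible. We leave this question open.

\appendix

\section{Proof of Proposition~\ref{prop:Lambda}}\label{app:round}

The left side of \eqref{eq:Lambda} depends on $a$ only through $\sum_ia_ig_i$. Minimizing the right side over $a\ge0$ with this vector fixed is a linear program with $d$ equations. Passing to an optimal basic solution, we may assume $q\le4$.

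Round each $a_i\ge\frac12$ to a neighboring integer, independently and without bias. The variance of this count is at most $\frac14\le a_i/2$. Let $I$ be the set of the other indices and $v=\sum_Ia_ig_i$. Independently of the rounding, select at most one index of $I$, taking $i$ with probability $a_i/2$; these probabilities sum to at most one. The selected vector $T$, which is zero if nothing is selected, has mean $v/2$. Therefore $\E\|T-v\|^2=\E\|T\|^2=\frac12\sum_Ia_i\|g_i\|^2$. The two errors are independent and the first is centered, so the total mean squared error is at most $\frac12\sum_ia_i\|g_i\|^2$.\qed

\section{Rounding bounds in Theorem~\ref{thm:one}}\label{app:aware}

Write $R=d\kappa$. Constants in $O(\cdot)$ depend only on $d$ and $\kappa$.

\subsection{From counts to selections}\label{app:reduce}

Let $D$ satisfy $\kappa_D\le\kappa$ and $L^*>0$. The selections in our upper bounds have invertible designs, so their ratios are unaffected by an invertible linear change of the features, by subtracting the full fit from the labels, and by scaling the labels. We may thus assume $\Sigma=I$, $w^*=0$ and $L^*=1$. Then $\|x_i\|^2\le R$ and $\rho_D(k)=\|\hat w\|^2$.

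Apply Carath\'eodory's theorem to the points $(x_ix_i^\top,y_ix_i,y_i^2)$. It gives $q\le d(d+3)/2+2$ rows and probabilities $p_i>0$ on them with
\[
 \sum_ip_ix_ix_i^\top=I,\qquad\sum_ip_iy_ix_i=0,\qquad\sum_ip_iy_i^2=1 .
\]
Only these rows will be selected. Put $a_i=np_i$ and $g_i=y_ix_i/\sqrt{nR}$. Then
\begin{equation}\label{eq:reduced}
 \sum_ia_ig_i=0,\qquad\sum_ia_i\|g_i\|^2\le1,\qquad
 \frac{n\rho_D(k)}R=\Big\|M_k^{-1}\sum_ik_ig_i\Big\|^2,
\end{equation}
the last for every selection for which $M_k=n^{-1}\sum_ik_ix_ix_i^\top$ is invertible.

\begin{lemma}\label{lem:realize}
Let $f\in[\frac12,5]^q$ satisfy $\sum_ip_if_i=1$, and put $G_f=\sum_ip_if_ix_ix_i^\top$. Let $k\in\Z_{\ge0}^q$ satisfy $k_i=a_if_i+O(n^{1/3})$ for all $i$. For large $n$ there is a selection $k'$ with invertible design and
\[
 \Big(\frac{n\rho_D(k')}R\Big)^{1/2}\le\big(1+O(n^{-2/3})\big)\Big\|G_f^{-1}\sum_ik_ig_i\Big\|+O(n^{-1/6}).
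\]
\end{lemma}

\begin{proof}
The counts sum to $n+O(n^{1/3})$. Make the sum equal to $n$ by changing the count of a row $j$ with $p_j\ge1/q$; this count stays positive for large $n$. Since $\|g_j\|^2\le q/n$, the vector $\sum_ik_ig_i$ moves by $O(n^{-1/6})$. Also $M_{k'}=G_f+O(n^{-2/3})$ and $G_f\succeq I/2$. Now use \eqref{eq:reduced}.
\end{proof}

\subsection{The upper bound \texorpdfstring{$\Lambda_d$}{by rounding}}

Take any sequence of budgets $n\to\infty$ and of datasets, reduced as above, and let $b_i=a_i-\lfloor a_i\rfloor$. Pass to a subsequence along which $q$ is constant, $b_i\to b_i^*$ for all $i$, $g_i\to g_i^*$ for $i$ in a set $I$, and $\|g_i\|\to\infty$ for $i\notin I$. From $\sum_ib_i\|g_i\|^2\le1$ we get $\sum_Ib_i^*\|g_i^*\|^2\le1$, and $b_ig_i\to0$ for $i\notin I$.

Given $\eps>0$, fix integers $m_i\ge0$, zero outside $I$, such that $v=\sum_I(m_i-b_i^*)g_i^*$ has $\|v\|^2\le\Lambda_d+\eps$. The counts $k_i=\lfloor a_i\rfloor+m_i$ satisfy $\sum_ik_ig_i=\sum_i(m_i-b_i)g_i\to v$. By Lemma~\ref{lem:realize} with $f=1$, we have $n\min\rho_D/R\le\Lambda_d+\eps+o(1)$ along the subsequence. Since the sequence and $\eps$ were arbitrary, $\overline\alpha_{d,\kappa}\le\Lambda_d$.

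\subsection{The lower bound \texorpdfstring{$\frac12$}{one half}}

Let $n>R$ and $p=1/(2n)$. A fraction $p$ of the rows have feature $\sqrt R\,\be_1$ and label $1$. The others have label $0$ and are divided equally among the $2^{d-1}$ features $(1-p)^{-1/2}(\sqrt{1-pR},\pm1,\dots,\pm1)$. Then $\Sigma=I$, all features have squared norm at most $R$, $w^*=p\sqrt R\,\be_1$, and $L^*=p-p^2R\in(0,p)$.

Suppose that a selection has $j$ rows with label $1$. If $j=0$, then $\hat w=0$. If $j\ge1$, its design $M$ satisfies $M\hat w=j\sqrt R\,\be_1$ and $M_{11}\le jR+n$, and the Cauchy--Schwarz inequality gives
\[
 j^2R=(\be_1^\top M\hat w)^2\le M_{11}\,\hat w^\top M\hat w\le(jR+n)\,j\sqrt R\,\hat w_1 .
\]
Thus $\hat w_1\ge\sqrt R/(n+R)$. In both cases $|\hat w_1-w_1^*|\ge p\sqrt R\,\frac{n-R}{n+R}$. Every selection therefore has excess ratio at least $\frac R{2n}\big(\frac{n-R}{n+R}\big)^2$, and $\underline\alpha_{d,\kappa}\ge\frac12$.

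\section{Proofs for one label}\label{app:one}

We first prove Theorem~\ref{thm:game}. If $C=0$, take $k=0$ and $f=1$. Otherwise scale the $g_i$ and $s$ so that $C=1$. Put $\eta=10^{-6}$, so that $J=\eta^{-2}$, and suppose for a contradiction that
\begin{equation}\label{eq:hyp}
 \text{every play with }\textstyle\sum_ik_i\le JA\text{ and }\frac12\le f\le5\text{ has cost greater than }1-\eta^2 .
\end{equation}
The symbols $\E$ and $\Prob$ refer to the random counts, and $\av\cdot$ to the types.

\subsection{Two strategies and the top-up}

Let $K_i(t)$ be independent Poisson processes with rates $a_i$. The process $\delta(t)=\sum_i(K_i(t)-ta_i)g_i$ is centered, has stationary independent increments, and satisfies $\E\|\delta(t)\|^2=t$. Put
\[
 Y=\delta(1-\eta),\qquad X=\delta(\tfrac14),
\]
\[
 U_x=|Y_x+\tfrac12s_x|,\qquad\gamma_x=\big(\tfrac14s_x^2+\tfrac12\big)^{1/2},\qquad H=\{x:|X_x+s_x|<|X_x|\}.
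\]
Each strategy begins with counts $k^0$ of means $ta_i$, and with a \emph{correction} $h$ on the types that is determined by $k^0$:
\begin{enumerate}
\item[(S1)] $t=1-\eta$, $\;k^0_i=K_i(1-\eta)$ and $h_x=\eta\,(U_x-\gamma_x)/(U_x+\gamma_x)$;
\item[(S2)] $t=\frac12$, $\;k^0_i=2K_i(\frac14)$ and $h=4\cdot\one_H$.
\end{enumerate}
Let $\tau=\av h$. If $\tau\le1-t$, we \emph{top up}: we obtain $k$ by adding to $k^0$ fresh independent Poisson counts with means $(1-t-\tau)a_i$, and we use the density
\[
 f=1-\tau+h .
\]
In (S1) we have $|h|\le\eta$, so the top-up is always possible and $|f-1|\le2\eta$. In (S2) we have $\tau\ge0$; the top-up is possible if $\tau\le\frac12$, and then $\frac12\le f\le5$. Outcomes of (S2) with $\tau>\frac12$ are \emph{abandoned}. They yield no play, and on them we set $k=0$ and $z=0$ as a convention.

Let $W=\sum_i\big(k_i-k^0_i-(1-t-\tau)a_i\big)g_i$ be the noise of the top-up. Both terms on the right of \eqref{eq:error} contain $(1-\tau)r$, which cancels. Hence, on outcomes that are not abandoned,
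\begin{equation}\label{eq:topup}
 \begin{gathered}
 G_fz=Y+W-\av{hsx}\ \text{ in (S1)},\qquad G_fz=2X+W-\av{hsx}\ \text{ in (S2)},\\
 \E[W\mid k^0]=0,\qquad\E\big[\|W\|^2\mid k^0\big]=1-t-\tau .
 \end{gathered}
\end{equation}
We average the cost with the weight $1-2\tau$, which is negative exactly on the abandoned outcomes.

\begin{lemma}\label{lem:lower}
Assume \eqref{eq:hyp}. Then both strategies satisfy $\E\big[(1-2\tau)\|z\|^2\big]\ge1-2\,\E\tau-3\eta^2$.
\end{lemma}

\begin{proof}
As $\tau\ge-\eta$, we have $\E\sum_ik_i\le(1+\eta)A$. So $\sum_ik_i>JA$ has probability at most $(1+\eta)\eta^2$. The variable $(1-2\tau)(1-\|z\|^2)$ is negative on abandoned outcomes. On the others it is at most $1+2\eta$, and by \eqref{eq:hyp} at most $(1+2\eta)\eta^2$ when $\sum_ik_i\le JA$. Its mean is therefore at most $(1+2\eta)(2+\eta)\eta^2\le3\eta^2$.
\end{proof}

\subsection{Reshaping}

Let $\eps_x=\big(\E(U_x-\gamma_x)^2\big)^{1/2}$. This is the $L^2$ distance from $Y_x$ to the two-point set $\{-\frac12s_x\pm\gamma_x\}$.

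\begin{lemma}\label{lem:reshape}
Assume \eqref{eq:hyp}. Then $\av{\eps_x^2}\le4\eta$.
\end{lemma}

\begin{proof}
Use (S1), and put $b_x=Y_x+W_x-h_xs_x$. By \eqref{eq:iso} and \eqref{eq:topup}, $G_fz=\av{bx}$, and so $\av{fz_x^2}=\av{bz_x}$. Since $2f=(1-2\tau)+(1+2h)$,
\[
 (1-2\tau)\|z\|^2=\av{2bz_x-(1+2h)z_x^2}\le\Av{\frac{b^2}{1+2h}} .
\]
Average over the top-up. The term linear in $W$ vanishes, and because $0\le\eta-\tau\le2\eta$, the quadratic term contributes at most $(\eta-\tau)/(1-2\eta)\le\eta-\tau+4.5\eta^2$. With Lemma~\ref{lem:lower} and $\tau=\av h$ this gives
\begin{equation}\label{eq:separate}
 1-\eta-7.5\eta^2\le\E\Av{\frac{(Y_x-hs)^2}{1+2h}+h}.
\end{equation}
The right side can be evaluated type by type. Writing $Y_x-hs=(Y_x+\frac s2)-(1+2h)\frac s2$ and then inserting the definition of $h$, we find
\begin{align*}
 \frac{(Y_x-hs)^2}{1+2h}+h&=Y_x^2-2h(U^2-\gamma^2)+\frac{4h^2U^2}{1+2h}\\
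 &\le Y_x^2-\Big(2\eta-\frac{4\eta^2}{1-2\eta}\Big)(U-\gamma)^2\ \le\ Y_x^2-1.9\,\eta\,(U-\gamma)^2 .
\end{align*}
Since $\E\av{Y_x^2}=1-\eta$, inequality \eqref{eq:separate} yields $1.9\,\eta\av{\eps_x^2}\le7.5\eta^2$.
\end{proof}

\subsection{Sums with two values}

\begin{lemma}\label{lem:two}
Let $S$ be the sum of two independent, identically distributed, centered real random variables of finite variance. Let $b\in\R$, $\gamma\ge0$ and $\eps=\big(\E(|S-b|-\gamma)^2\big)^{1/2}$. Then $\E|S|\le8\eps$.
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_4$ be independent copies of a summand. For $i\in\{1,2\}$ and $j\in\{3,4\}$ write
\[
 Z_i+Z_j=b+\gamma\sigma_{ij}+\zeta_{ij},
\]
where $\sigma_{ij}=1$ if $Z_i+Z_j>b$ and $\sigma_{ij}=-1$ otherwise. Then $\E\zeta_{ij}^2=\eps^2$. Call $Z_i$ \emph{high} if $Z_i>b/2$ and \emph{low} otherwise, and let $\pi=\Prob(Z_1\text{ high})\,\Prob(Z_1\text{ low})$. Two high variables give $\sigma_{ij}=1$, and two low ones give $\sigma_{ij}=-1$.

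The alternating sum of the four variables $Z_i+Z_j$ is zero, so
\[
 \gamma^2\,\E(\sigma_{13}-\sigma_{14}-\sigma_{23}+\sigma_{24})^2
 =\E(\zeta_{13}-\zeta_{14}-\zeta_{23}+\zeta_{24})^2\le2\,\E(\zeta_{13}-\zeta_{14})^2\le4\eps^2 .
\]
Both inequalities are instances of $\E(V-V')^2\le2\,\E V^2$ for independent copies $V,V'$, applied first given $(Z_3,Z_4)$ and then given $Z_1$.

To bound the left side from below, condition on the event, of probability $\pi^2$, that $Z_1,Z_3$ are high and $Z_2,Z_4$ are low. Then $\sigma_{13}+\sigma_{24}=0$, while $\sigma_{14}$ and $\sigma_{23}$ are independent signs with the same law, so that the square of their sum has mean at least $2$. Exchanging $1$ with $2$, or $3$ with $4$, or both, produces four disjoint events of this kind. Hence $8\gamma^2\pi^2\le4\eps^2$, that is, $\gamma\pi\le\eps/\sqrt2$.

Finally, $\sigma_{13}\ne\sigma_{24}$ requires that both high and low variables occur among the four, which has probability $4\pi-2\pi^2$. By Jensen's inequality,
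\[
 \E|S|\le\E|(Z_1+Z_3)-(Z_2+Z_4)|\le2\gamma\cdot4\pi+2\eps\le(4\sqrt2+2)\,\eps\le8\eps.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cancel}
Let $\xi_x=X_x+s_x\one_H(x)$. For every type $x$ we have $\E\xi_x^2\le81\eps_x^2$ and $\Prob(x\in H)\le612\,\eps_x^2$.
\end{lemma}

\begin{proof}
Fix $x$ and omit it from the notation, so that $X$ and $Y$ are real variables. Since $Y$ is the sum of the increments over the two halves of $[0,1-\eta]$, Lemma~\ref{lem:two} with $b=-s/2$ gives $\E|Y|\le8\eps$. The variables $X$ and $Y-X$ are independent and centered, so $\E|X|\le8\eps$ and $\E|Y-X|\le8\eps$ as well.

Let $V=\E[U\mid X]$. By Jensen's inequality and the triangle inequality,
\[
 0\le V-|X+\tfrac s2|\le8\eps,\qquad0\le\E U-|\tfrac s2|\le8\eps .
\]
It follows that
\[
 |\xi|=\min\{|X|,|X+s|\}=\big||X+\tfrac s2|-|\tfrac s2|\big|\le|V-\E U|+8\eps .
\]
Since $\E(V-\E U)^2\le\operatorname{Var}U\le\eps^2$, the first bound follows.

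For the second, note that $\gamma\le\E U+\eps\le|\frac s2|+9\eps$. If $x\in H$, then $|\frac s2|\le|X|$, and therefore $\gamma\,\Prob(x\in H)\le\E|X|+9\eps\le17\eps$. Moreover $\frac12=(\gamma-|\frac s2|)(\gamma+|\frac s2|)\le18\eps\gamma$, so $1/\gamma\le36\eps$. Multiply the last two bounds.
\end{proof}

\subsection{Doubling}

\begin{lemma}\label{lem:double}
Strategy (S2) satisfies $\E\big[(1-2\tau)\|z\|^2\big]\le\big(\frac35+4(\E\av{\xi^2})^{1/2}\big)^2+\frac12$.
\end{lemma}

\begin{proof}
Suppose $\tau\le\frac12$, and let $\beta=6/(5-\tau)$, so that $0\le(1-\tau)\beta\le\frac65$. By \eqref{eq:iso} and \eqref{eq:topup},
\[
 z=\beta X+G_f^{-1}\av{ux}+G_f^{-1}W,\qquad u_x=2X_x-h_xs_x-\beta f_xX_x .
\]
On $H$ we have $\beta f=6$ and $u=-4\xi$. Off $H$ we have $u=(2-(1-\tau)\beta)\,\xi$. Hence $\|\av{ux}\|\le4\av{\xi^2}^{1/2}$ by \eqref{eq:iso}. Using $G_f\succeq(1-\tau)I$ and $1-2\tau\le(1-\tau)^2$, and averaging over the centered vector $W$, we obtain
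\[
 \E\big[(1-2\tau)\|z\|^2\mid k^0\big]\le\big(\tfrac65\|X\|+4\av{\xi^2}^{1/2}\big)^2+\tfrac12 .
\]
This also holds on abandoned outcomes, where the left side is zero. The claim follows from Minkowski's inequality and $\E\|X\|^2=\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Assume \eqref{eq:hyp} and consider (S2). By Lemmas~\ref{lem:reshape} and~\ref{lem:cancel},
\[
 \E\av{\xi^2}\le81\cdot4\eta=0.018^2,\qquad\E\tau=4\av{\Prob(x\in H)}\le4\cdot612\cdot4\eta<0.0098 .
\]
Thus $\E[(1-2\tau)\|z\|^2]$ exceeds $0.98$ by Lemma~\ref{lem:lower}, and is at most $0.672^2+\frac12<0.96$ by Lemma~\ref{lem:double}. This is a contradiction.
\end{proof}

\subsection{From the game to datasets}\label{app:transfer}

It remains to show $\overline\alpha_{d,\kappa}\le c_*$. Reduce the dataset as in Appendix~\ref{app:reduce}. Call a row \emph{rare} if $a_i\le n^{1/3}$ and \emph{frequent} otherwise. Let all $q$ rows, with the probabilities $p_i$, form the frame, and let the rare rows supply the gradients $g_i$ and the rates $a_i$. Put $s_i=-\sqrt{n/R}\,y_i$ on frequent rows and $s_i=0$ on rare rows. Then $p_is_ix_i=-a_ig_i$ on frequent rows, so \eqref{eq:reduced} gives $\av{sx}=\sum_{\mathrm{rare}}a_ig_i$. This is an instance of the game with $C\le1$ and $A\le qn^{1/3}$.

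Theorem~\ref{thm:game} provides a density $f\in[\frac12,5]^q$ and rare counts $k_i\le Jqn^{1/3}$ such that
\[
 \Big\|G_f^{-1}\Big(\sum_{\mathrm{rare}}k_ig_i+\sum_{\mathrm{frequent}}a_if_ig_i\Big)\Big\|^2\le c_* .
\]
On frequent rows replace $a_if_i$ by $k_i=\lfloor a_if_i\rfloor$. These rows have $\|g_i\|\le a_i^{-1/2}\le n^{-1/6}$, so the vector inside the norm moves by $O(n^{-1/6})$. Every row now has $k_i=a_if_i+O(n^{1/3})$. Lemma~\ref{lem:realize} gives a selection with $n\rho_D\le(c_*+O(n^{-1/6}))\,d\kappa$ for all large $n$, uniformly in $D$. This completes the proof of Theorem~\ref{thm:one}.\qed

\end{document}
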